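# Information In An Excerpt Of A Non-Stationary Recording

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vu, Yu and Kass showed that the direct-method information estimate is the time-average of a divergence plot, which compares the response distribution at each time with its average over the recording. Without stationarity, that average depends on which stretch of the recording is analyzed. We ask how much the plot depends on it. For a response alphabet of finite size $q$ and conditionally i.i.d. trials, we compare a randomly placed excerpt of $n$ time bins with the whole recording, read circularly. Word by word, the information computed from the excerpt equals the information computed from the whole, truncated at $\log n$, up to a mean error that we bound by explicit entropy differences. For every recording, this error is at most $\epsilon$ bits per bin, for all $n$ and all numbers of trials, unless the word length lies in one of $O(\epsilon^{-1}\log q)$ intervals of the form $[L,3q^L)$. A deterministic binary example shows that the order $1/\epsilon$ cannot be improved. When stimulus and response are jointly stationary and ergodic, the same bound determines the estimate to within $o(L)$ in mean at word length $L$, for every duration and number of trials, with no mixing assumption.

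## 1 Introduction

The direct method [9] measures information in a spike train by presenting one stimulus repeatedly and counting response words. Vu, Yu and Kass [11] identified what it estimates when the stimulus is deterministic or non-stationary. As the number of trials grows, the estimate converges to the time-average of $D(P_t\|\bar P)$, where $P_t$ is the distribution of the word at time $t$ and $\bar P$ is the average of the $P_t$. They recommended plotting this divergence against time.

The height of that plot at time $t$ is not a property of time $t$ alone. It involves $\bar P$, and hence everything else that was played. Two people who analyze different excerpts of one recording will assign different values to the same instant. For a non-stationary stimulus there is no evident reason for those values to be related.

This paper shows that they are related by a simple rule. For finite alphabets and conditionally i.i.d. trials:

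1. passing to a randomly placed excerpt of length $n$ truncates the information in each word at $\log n$, and any further change is bounded in mean by two entropy differences and a lower-order term;
2. in every recording these differences are small, per time bin, outside a bounded number of exponentially long ranges of word lengths, and such ranges really occur.

The closest earlier results concern two special situations. The first is a single stationary ergodic sequence, studied by Ornstein and Weiss [8]. Dębowski [1] proved that the plug-in estimate of its entropy rate $h$ from words of length $L$ is consistent with $2^{L(h+\epsilon)}$ letters and inconsistent with $2^{L(h-\epsilon)}$. The proof uses a two-part code, as in [7]: a sample with too few different words could be compressed by listing them. The second situation is that of independently drawn $P_t$. These form a random codebook, and truncation at $\log n$ is then the threshold familiar from channel coding and resolvability [3, 4].

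Here the $P_t$ are successive windows of one sequence, with arbitrary dependence. Listing them all would cost more than the data. We list approximations to a sparse random subset of them, and use the exponential-clock coupling of Li and El Gamal [6] and Li and Anantharam [5] to show that this subset suffices. The passage from the resulting inequality to most word lengths is an entropy decrement argument in the sense of Tao [10].

We first recall the direct method and explain how an excerpt is chosen. We then state the main inequality, describe the exceptional word lengths, and specialize to the ergodic case. Proofs are in the appendix.

## 2 Review of the direct method

Logarithms are to base 2. The response in each time bin is a letter from an alphabet $A$ of finite size $q\ge2$. We make the *repeated trial assumption* of [11]: given the whole stimulus, the $m$ trials are independent and identically distributed. Dependence within a trial is unrestricted.

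**Recordings and excerpts.** A *recording* of length $N$ consists of a stimulus $\Sigma$, random or deterministic, and letters $X_0,\dots,X_{N-1}$ in each trial, with an arbitrary joint law. We read time modulo $N$. To place an excerpt at random, take an independent uniform $\Theta\in\mathbb Z/N\mathbb Z$ and put
$$S_t=(\Sigma,\Theta+t),\qquad R_t=X_{\Theta+t}.$$
The times $t=1,\dots,n$ form the excerpt, and $n=N$ gives the whole recording.

The pair $(S,R)$ is jointly stationary, whatever the recording was. We therefore call any jointly stationary pair $(S_t,R_t)_{t\in\mathbb Z}$, with $S_t$ in a standard Borel space and $R_t\in A$, an *experiment*. Ergodicity is not assumed. Results about experiments apply both to non-stationary recordings and to stationary processes.

**The plug-in estimate.** Fix a word length $L\ge2$. Let $W_t^k$ be the word of $L$ letters that starts at time $t$ in trial $k$; thus words overlap. Define
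$$P_t(w)=\Pr(W_t^1=w\mid S),\qquad \bar P=\frac1n\sum_{t=1}^nP_t,\qquad P=\mathbb E P_t .$$
For a recording with a deterministic stimulus, $P$ is the average response distribution over the whole recording. The empirical distributions are
$$\hat P_t(w)=\frac1m\sum_{k=1}^m1\{W_t^k=w\},\qquad \hat P=\frac1n\sum_{t=1}^n\hat P_t .$$
The divergence plot is $\hat D_t=D(\hat P_t\|\hat P)$. By [11, Proposition 1], the direct-method estimate is $\hat I=n^{-1}\sum_t\hat D_t$.

**Block entropies.** Write
$$H_\ell=H(R_1,\dots,R_\ell),\qquad G_\ell=H(R_1,\dots,R_\ell\mid S)$$
for the total and noise entropies, and put $h_\ell=H_\ell/\ell$ and $g_\ell=G_\ell/\ell$. By stationarity $H_\ell$ and $G_\ell$ are concave in $\ell$, with $H_0=G_0=0$. Hence $h_\ell$ and $g_\ell$ are nonincreasing, with values in $[0,\log q]$.

For $0\le r<L$ let
$$\nu(L,r)=G_r+(L-r)(G_{r+1}-G_r)-G_L .$$
This is the mean divergence of $P_t$ from its Markov approximation of order $r$. It vanishes if each word is Markov of order $r$ given the stimulus, however the transition probabilities vary in time. Concavity gives
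$$\nu(L,0)=L(g_1-g_L),\qquad \nu(L,r)\le L(g_r-g_L)\quad(r\ge1). \tag{1}$$

## 3 Results

Choose a time $T\in\{1,\dots,n\}$ and a trial $K\in\{1,\dots,m\}$ uniformly, independently of each other and of the data. Let $W=W_T^K$. The information that the direct method assigns to this word is
$$\hat\iota=\log\frac{\hat P_T(W)}{\hat P(W)} .$$
Averaging over $K$ gives $\hat D_T$, and averaging over $T$ as well gives $\hat I$. A bound on the mean error of $\hat\iota$ therefore controls the plot and its average together.

### 3.1 What does an excerpt estimate?

Put $a=-\log P_T(W)$ and $b=-\log P(W)$, and define
$$\iota^*=\min\bigl\{\log n,\; b-\min(a,\log m)\bigr\}. \tag{2}$$
The rest of the excerpt enters $\iota^*$ only through its length.

**Theorem 1.** *For every experiment, all $m,n\ge1$, $L\ge2$ and $0\le r<L$,*
$$\mathbb E|\hat\iota-\iota^*|\le 2L(h_L-h_{n^*})+\nu(L,r)+(r+4)\log q+6\log L+18, \tag{3}$$
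*where $n^*=\min(n,2q^L)+L$.*

The first term measures how much better a response can be compressed in long blocks than word by word. The second measures memory in the noise. The quantities being compared are typically of order $L$, so we record the worst error per bin,
$$\varepsilon(L)=\frac1L\sup_{m,n\ge1}\mathbb E|\hat\iota-\iota^*| .$$

The theorem has a consequence that involves only the data. For a recording, let $\hat P_{\rm all}$ be the empirical word distribution over all $N$ times and all trials. Let $\hat\iota_{\rm all}=\log[\hat P_T(W)/\hat P_{\rm all}(W)]$.

**Corollary 1.** *For every recording, all $m\ge1$ and all $n\le N$,*
$$\mathbb E\bigl|\hat\iota-\min\{\hat\iota_{\rm all},\log n\}\bigr|\le2L\,\varepsilon(L).$$
*Consequently the divergence plot of the excerpt satisfies*
$$\frac1n\sum_{t=1}^n\mathbb E\left|\hat D_t-\sum_w\hat P_t(w)\min\left\{\log\frac{\hat P_t(w)}{\hat P_{\rm all}(w)},\,\log n\right\}\right|\le2L\,\varepsilon(L).$$

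Letting $m\to\infty$ in (3), by Fatou's lemma, gives a statement about the limit found in [11]. The right side of (3) also bounds
$$\frac1n\sum_{t=1}^n\mathbb E\left|D(P_t\|\bar P)-\sum_wP_t(w)\min\left\{\log\frac{P_t(w)}{P(w)},\,\log n\right\}\right| .$$

As an example, consider a memoryless binary neuron driven by white noise. Let the contrast of the noise follow any deterministic schedule that is constant on stretches of at least $L$ bins. For $L\le N$ we have $\nu(L,0)=0$. If $\bar h$ is the average over the recording of the entropy of one letter, then $h_\ell\ge\bar h$ for $\ell\le N$.

A word contains at most one change of contrast. Given the position of the change and the spike counts on its two sides, the word is uniformly distributed, regardless of $\Theta$. Hence $H_L\le L\bar h+3\log(L+1)$. Whenever $n^*\le N$, the error in (3) is therefore at most $12\log(L+1)+22$, for every schedule.

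### 3.2 Exceptional word lengths are rare

Both entropy differences in (3) are bounded by decrements of bounded monotone sequences. They cannot be large at many well-separated word lengths.

**Theorem 2.** *For every experiment, and every sequence with $L_1\ge2$ and $L_{j+1}\ge3q^{L_j}$,*
$$\sum_j\varepsilon(L_j)\le22\log q .$$
*In particular, the set $\{L\ge2:\varepsilon(L)>\epsilon\}$ is covered by at most $22\epsilon^{-1}\log q$ intervals of the form $[L,3q^L)$.*

The number of intervals does not depend on the stimulus, the neuron or the length of the recording. Their positions do. The next result shows that both their number and their great length are needed. Write $\operatorname{tow}(1)=2$ and $\operatorname{tow}(J+1)=2^{\operatorname{tow}(J)}$.

**Theorem 3.** *For every $J\ge1$ there is a binary recording with a deterministic stimulus and no noise such that*
$$\varepsilon(L)\ge\frac{3}{16J}\qquad\text{for all }88\le L\le\operatorname{tow}(J).$$
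*More precisely, for each such $L$ there is $n\le N$ with $\mathbb E|\hat\iota-\min\{\hat\iota_{\rm all},\log n\}|\ge3L/(16J)$ for every $m$.*

Covering $[88,\operatorname{tow}(J)]$ takes $J-O(1)$ intervals $[L,3\cdot2^L)$. For binary responses, the worst-case number of exceptional intervals is thus of exact order $1/\epsilon$. This is analogous to Gowers's lower bound for the regularity lemma [2].

In Theorem 3 there is no noise, so the failure is due to the first term of (3). The second term is also needed.

**Proposition 1.** *For every $L$ divisible by 3 there is a binary experiment with $h_\ell=1$ for all $\ell$ and $\varepsilon(L)\ge\frac14-O(L^{-1}\log L)$.*

### 3.3 How long must an ergodic stimulus be?

For a fixed experiment, let $h=\lim h_\ell$ and $g=\lim g_\ell$. The difference $\mathcal I=h-g$ is the mutual information rate between stimulus and response.

**Corollary 2.** *For every fixed experiment, $\varepsilon(L)\to0$ as $L\to\infty$. If $(S,R)$ is jointly ergodic, put*
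$$\Phi=\min\bigl\{\log n,\ \max(L\mathcal I,\ Lh-\log m)\bigr\}.$$
*Then, uniformly in $m$ and $n$,*
$$\mathbb E|\hat I-\Phi|\le\frac1n\sum_{t=1}^n\mathbb E|\hat D_t-\Phi|=o(L).$$

Suppose that $L^{-1}\log n\to\rho$ and $L^{-1}\log m\to\mu$. In the ergodic case $\hat I/L$ then converges in mean to $\min\{\rho,\max(\mathcal I,h-\mu)\}$. It is consistent for $\mathcal I$ exactly when either $\rho>\mathcal I$ and $\mu\ge g$, or $\rho=\mathcal I$. In the second case the estimate is right only because its ceiling happens to equal the target.

The required duration is thus governed by the information rate, and the required number of trials by the noise entropy rate. The entropy of the stimulus, which may be infinite, plays no part, and neither does the speed of mixing. The corollary also shows that under ergodicity the divergence plot for long words is flat to first order at most times.

## 4 Discussion

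The baseline $\bar P$ appears to make a divergence plot depend on the whole content of the excerpt. Outside the exceptional word lengths, that dependence reduces, to first order and on average, to the single number $\log n$. The estimate from an excerpt then follows a concave function of $\log n$. Its slope is the fraction of words whose information in the whole recording exceeds $\log n$. The proof also explains how this rule can fail. If the noise has short memory, a failure means that the excerpt reuses its response distributions enough to compress the response.

The results have limits. They concern mean errors over randomly placed excerpts, so a particular excerpt or an isolated peak may behave differently. They require a finite alphabet, whereas [11] allows a countable one. The constants in (3) are too large to be useful for words of ten bins.

For a single deterministic stimulus, $h_\ell\le g_\ell+\ell^{-1}\log N$. The bound (3) is then uninformative once $n^*$ is much larger than $\log N$, and Theorem 2 has content only for extremely long recordings. Theorem 3 shows that this last feature is unavoidable without assumptions. When the stimulus is one draw from an ensemble, stationary or not, Theorem 1 should be applied to the ensemble, as in the example of Section 3.1. The comparison in Corollary 1 still uses only the recording that was actually made.

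## A Appendix

### A.1 Proofs

We write $x^+=\max(x,0)$ and $\log^+x=(\log x)^+$. The first lemma is used repeatedly.

**Lemma 1.** *If $X\ge0$ and $\mathbb EX\le C$, then $\mathbb E\log^+X\le\mathbb E\log(1+X)\le\log(1+C)$. If $W$ has conditional law $p$ given a $\sigma$-field, and $p'$ is a subprobability measurable with respect to that $\sigma$-field, then $\mathbb E[p'(W)/p(W)]\le1$.*

*Proof.* The first claim is Jensen's inequality. For the second, the conditional expectation is $\sum_{w:p(w)>0}p'(w)$. ∎

In Lemmas 2 and 4 only one trial is involved, and we omit its index.

**Lemma 2.** *Let $Z$ be a random variable with at most $2^\beta$ values, and let $Q^Z$ be a subprobability on $A^L$ determined by $Z$. Then*
$$\frac1n\sum_{t=1}^n\mathbb E[-\log Q^Z(W_t)]\ge Lh_{n+L}-\frac{L\beta}{n}.$$

*Proof.* For $j=1,\dots,L$, let $n_j$ be the number of $t\in\{1,\dots,n\}$ with $t\equiv j \pmod L$. The words starting at those times tile a block of $Ln_j\le n+L$ letters. Hence
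$$Ln_jh_{n+L}\le H_{Ln_j}\le\beta+\sum_{t\equiv j}H(W_t\mid Z)\le\beta+\sum_{t\equiv j}\mathbb E[-\log Q^Z(W_t)].$$
Sum over $j$ and divide by $n$. ∎

The next lemma is a finite version of [5, Lemma 3].

**Lemma 3.** *Let $\pi$ be a probability on $\{1,\dots,n\}$, and let $\xi_1,\dots,\xi_n$ be independent standard exponential variables. Let $T^*$ minimize $\xi_u/\pi(u)$, and let $\kappa$ be the rank of $\xi_{T^*}$ among the $\xi_u$ in increasing order. Then $T^*$ has law $\pi$, and $\mathbb E[\kappa\mid T^*]\le1+n\pi(T^*)$.*

*Proof.* The minimum $\tau=\min_u\xi_u/\pi(u)$ is standard exponential and independent of $T^*$, which has law $\pi$. Given $\tau$ and $T^*=t$, we have $\xi_t=\tau\pi(t)$. Each other $\xi_u$ is $\tau\pi(u)$ plus a standard exponential variable, so it falls below $\xi_t$ with probability at most $\tau\pi(t)$. Sum over $u$ and average over $\tau$. ∎

The main step is a lower bound on $c=-\log\bar P(W)$.

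**Lemma 4.** *With the notation of Theorem 1,*
$$\mathbb E\bigl(\min\{b,a+\log n\}-c\bigr)^+\le L(h_L-h_{n^*})+\nu(L,r)+(r+2)\log q+3\log L+6 .$$

*Proof.* Put $\Lambda=L^3q^{r+2}$ and $\nu=\nu(L,r)$. In the first three steps we assume $n\le2q^L$, so that $n^*=n+L$.

*Step 1: a short description of each distribution.* Let $Q_t$ be the Markov approximation of order $r$ to $P_t$. Thus $Q_t(w)$ is the product, over $i=1,\dots,L$, of the $P_t$-probability of the $i$th letter given the preceding $\min(i-1,r)$ letters. After a context of probability zero, use the uniform distribution. By stationarity,
$$\mathbb E\log\frac{P_t(W_t)}{Q_t(W_t)}=\nu. \tag{4}$$

Replace each conditional probability $p$ in this product by $\lceil Lqp\rceil/(Lq+q)$. The new values sum to at most one in each context, and each is at least $pL/(L+1)$. We obtain a subprobability $\tilde Q_t\ge Q_t/e$. It is specified by at most $Lq^{r+1}$ numbers, each with $Lq+1\le2^{Lq}$ possible values. So $\tilde Q_t$ ranges over a fixed set of size at most $2^{\Lambda/L}$.

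*Step 2: a dictionary.* Take $\xi_1,\dots,\xi_n$ as in Lemma 3, independent of $(S,R,T)$. Let $U_1,\dots,U_n$ list the times in increasing order of $\xi_u$. Put $M=\lfloor n/\Lambda\rfloor$ and $\eta=1+\ln n$, and define
$$Z=(\tilde Q_{U_1},\dots,\tilde Q_{U_M}),\qquad Q^Z=\frac12P+\frac1{2\eta}\sum_{i=1}^M\frac{\tilde Q_{U_i}}{i}.$$
Then $Q^Z$ is a subprobability, and $Z$ has at most $2^{n/L}$ values. The variable
$$y=b+1+\log Q^Z(W)$$
is nonnegative. Since $\mathbb Eb=Lh_L$, Lemma 2 gives
$$\mathbb Ey\le L(h_L-h_{n^*})+2. \tag{5}$$
We also note that $e\eta\le e(2+L\ln q)\le6+Lq\le\Lambda$.

*Step 3: a coupling.* Given $(S,W)$, the time $T$ has law
$$\pi(u)=\frac{P_u(W)}{n\bar P(W)} .$$
Apply Lemma 3 conditionally on $(S,W)$, with this $\pi$ and the variables $\xi_u$ of Step 2. Then $U_\kappa=T^*$, and $(S,W,T^*)$ has the same law as $(S,W,T)$. Put
$$a^*=-\log P_{T^*}(W),\qquad a'=-\log Q_{T^*}(W).$$
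Since $b$ and $c$ are functions of $(S,W)$, the triple $(a^*,b,c)$ has the law of $(a,b,c)$.

If $\kappa\le M$, then $Q^Z(W)\ge Q_{T^*}(W)/(2e\eta\kappa)$, and therefore
$$b\le a'+\log\kappa+y+\log\Lambda .$$
If $\kappa>M$, then $\kappa>n/\Lambda$, and therefore
$$a^*+\log n\le a^*+\log\kappa+\log\Lambda .$$
In both cases
$$\min\{b,a^*+\log n\}\le a^*+\log\kappa+(a'-a^*)^++y+\log\Lambda. \tag{6}$$

We have $n\pi(T^*)=2^{c-a^*}$. By Lemma 1, $\mathbb E2^{a^*-c}=\mathbb E[\bar P(W)/P_T(W)]\le1$. Jensen's inequality and Lemmas 3 and 1 now give
$$\mathbb E\log\kappa\le\mathbb E\log(1+2^{c-a^*})=\mathbb E(c-a^*)+\mathbb E\log(1+2^{a^*-c})\le\mathbb E(c-a^*)+1 .$$
By (4) and Lemma 1,
$$\mathbb E(a'-a^*)^+=\nu+\mathbb E\log^+\frac{Q_T(W)}{P_T(W)}\le\nu+1 .$$
Taking expectations in (6) and using (5), we obtain
$$\mathbb E\min\{b,a+\log n\}-\mathbb Ec\le L(h_L-h_{n^*})+\nu+\log\Lambda+4. \tag{7}$$

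*Step 4: long excerpts.* Suppose $n>2q^L$. Split $\{1,\dots,n\}$ into intervals with lengths $n'\in[q^L,2q^L]$. We have $\mathbb Ec=\mathbb EH(\bar P)$. By concavity of entropy, this is at least the weighted average of the same quantity for the intervals.

The law of $(a,b)$ does not depend on the interval. For each interval, $h_{n'+L}\ge h_{n^*}$. Moreover,
$$\mathbb E\min\{b,a+\log n'\}\ge\mathbb E\min\{b,L\log q\}\ge\mathbb Eb-1,$$
by Lemma 1 with $p=P$ and $p'$ uniform. Applying (7) to each interval shows that (7) holds for $n$ with 5 in place of 4.

*Step 5: the positive part.* Since $\bar P\ge P_T/n$, we have $c\le a+\log n$. Hence, by Lemma 1,
$$\mathbb E\bigl(c-\min\{b,a+\log n\}\bigr)^+=\mathbb E\log^+\frac{P(W)}{\bar P(W)}\le1 .$$
Adding this to the bound of Step 3 or Step 4 proves the lemma. ∎

**Proof of Theorem 1.** Put
$$\hat a=-\log\hat P_T(W),\quad \hat c=-\log\hat P(W),\quad \alpha=\min(a,\log m),\quad \gamma=\min(b,\alpha+\log n).$$
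Then $\hat\iota=\hat c-\hat a$ and $\iota^*=\gamma-\alpha$. We bound $\hat a-\alpha$ and $\hat c-\gamma$ in each direction.

Given $S$ and the responses, $W$ has law $\hat P$. Given $T$ as well, it has law $\hat P_T$. Since $\hat P_T(W)\ge1/m$ and $\hat P\ge\hat P_T/n$,
$$2^{\hat a-\alpha}\le\max\left\{1,\frac{P_T(W)}{\hat P_T(W)}\right\},\qquad 2^{\hat c-\gamma}\le\max\left\{\frac{P(W)}{\hat P(W)},\,2^{\hat a-\alpha}\right\}.$$
Lemma 1 gives
$$\mathbb E(\hat a-\alpha)^+\le1,\qquad\mathbb E(\hat c-\gamma)^+\le\log3. \tag{8}$$

For the other direction, let $2^{-c_1}$ be the relative frequency of $W$ among the $n$ words of trial $K$. Put $\gamma'=\min(c_1+\log m,\,c)$. Let $\mathcal F$ be generated by $S$, $T$, $K$ and the response in trial $K$. By the repeated trial assumption,
$$\mathbb E[\hat P_T(W)\mid\mathcal F]=\frac1m+\frac{m-1}m2^{-a}\le2\cdot2^{-\alpha},$$
$$\mathbb E[\hat P(W)\mid\mathcal F]=\frac1m2^{-c_1}+\frac{m-1}m2^{-c}\le2\cdot2^{-\gamma'} .$$
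Lemma 1 gives
$$\mathbb E(\alpha-\hat a)^+\le\log3,\qquad\mathbb E(\gamma'-\hat c)^+\le\log3. \tag{9}$$

It remains to compare $\gamma$ with $\gamma'$. We have both $\gamma\le\min(b,a+\log n)$ and $\gamma\le\min(b,\log n)+\log m$. Therefore
$$(\gamma-\gamma')^+\le\bigl(\min\{b,a+\log n\}-c\bigr)^++\bigl(\min\{b,\log n\}-c_1\bigr)^+. \tag{10}$$
Lemma 4 bounds the mean of the first term.

For the second term, apply Lemma 4 with $r=0$ to the experiment $(R,R)$, in which the response serves as its own stimulus. This leaves $b$ and the $h_\ell$ unchanged, makes $a$ and $\nu$ zero, and turns $c$ into $c_1$. The mean of the second term is thus at most
$$L(h_L-h_{n^*})+2\log q+3\log L+6 .$$
Adding (8), (9) and the mean of (10) gives (3), because $13+3\log3<18$. ∎

**Proof of Corollary 1.** Let $\iota^*_{\rm all}$ be (2) with $N$ in place of $n$. Then $\iota^*=\min\{\iota^*_{\rm all},\log n\}$, so
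$$\bigl|\hat\iota-\min\{\hat\iota_{\rm all},\log n\}\bigr|\le|\hat\iota-\iota^*|+|\hat\iota_{\rm all}-\iota^*_{\rm all}| .$$
The last term depends on $\Theta$ and $T$ only through $\Theta+T$, which is uniform for every $n$. Its mean is therefore the error for an excerpt of length $N$. Each term has mean at most $L\varepsilon(L)$. The second claim follows by averaging over $K$ inside the absolute value. ∎

**Proof of Theorem 2.** We may extend the sequence to an infinite one. Apply Theorem 1 at $L_j$ with $r=r_j$, where $r_1=0$ and $r_j=L_{j-1}$ for $j\ge2$. Always $n^*\le3q^{L_j}\le L_{j+1}$. With $L_0=1$, (1) gives
$$\varepsilon(L_j)\le2(h_{L_j}-h_{L_{j+1}})+(g_{L_{j-1}}-g_{L_j})+\frac{(r_j+4)\log q+6\log L_j+18}{L_j}.$$

The first two terms telescope to at most $3\log q$. The last term is at most $14\log q$ for $j=1$. For $j\ge2$ we have $r_j\le\log L_j$, so it is at most $(7\log L_j+22)L_j^{-1}\log q$. Since $L_2\ge12$ and $L_{j+1}\ge3\cdot2^{L_j}$, these terms sum to less than $5\log q$.

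For the covering statement, let $L_1$ be the least word length with $\varepsilon(L_1)>\epsilon$. Let $L_{j+1}$ be the least such length that is at least $3q^{L_j}$. The bound on the sum limits the number of steps. ∎

**Proof of Corollary 2.** For fixed $r\ge1$, (1) and (3) give $\limsup_L\varepsilon(L)\le g_r-g$. Letting $r\to\infty$ proves the first claim.

Now assume ergodicity. We recall the usual argument for the conditional Shannon–McMillan theorem. By (4) and Lemma 1,
$$\mathbb E\bigl|a+\log Q_T(W)\bigr|\le\nu(L,r)+2\le L(g_r-g)+2 .$$
Apart from its first $r$ terms, $-\log Q_t(W_t)$ is a sum of consecutive terms of a stationary ergodic sequence with mean $G_{r+1}-G_r$. Apply the mean ergodic theorem and then let $r\to\infty$. This gives $\mathbb E|a-Lg|=o(L)$. The same argument with a constant stimulus gives $\mathbb E|b-Lh|=o(L)$.

The law of $(a,b)$ does not depend on $m$ or $n$, and $|\iota^*-\Phi|\le|a-Lg|+|b-Lh|$. Hence $\mathbb E|\hat\iota-\Phi|=o(L)$ uniformly. Average over $K$, and then over $T$. ∎

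### A.2 The two counterexamples

**Proof of Theorem 3.** Let $B_1=2^{11}$ and $B_{i+1}=2^{B_i/128}$. The intervals $[8\log B_i,\,B_i/16]$, for $i=1,\dots,J$, abut one another and cover $[88,B_J/16]$. The numbers $\beta_i=B_i/256$ satisfy $\beta_1=8$ and $\beta_{i+1}\ge2^{\beta_i}$. So $B_J/16\ge\operatorname{tow}(J)$.

For $0\le j<4^{B_i}$, form a block of $B_i$ bits by reducing each of the $B_i$ base-4 digits of $j$ modulo 2. Concatenate the blocks in order of $j$. This gives a string of length $N_i=B_i4^{B_i}$ with two properties:

- every string of $B_i$ bits occurs equally often as a block;
- an aligned run of $4^s$ blocks, with $s\le B_i$, contains only $2^s$ different blocks.

The recording consists of $J$ segments of length $32N_J$, and the $i$th segment repeats the $i$th string. All trials are identical. Thus $a=0$, $\hat\iota=c$, $\hat\iota_{\rm all}=b$ and $\iota^*=\min(b,\log n)$.

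Fix $i$ with $8\log B_i\le L\le B_i/16$. Put $B=B_i$, $s=\lceil L/2\rceil$ and $n=B4^s$. Then $2^L\le n\le N_i$. The sampled word starts in segment $i$ with probability $1/J$. Within that event, each of the following has probability at most $1/(16J)$.

1. *The $n$ starting times of the excerpt do not all lie in segment $i$.* The word must then start within $n$ bins of an end of the segment, and $2n/(32N_J)\le1/16$.
2. *The word crosses a block boundary.* This uses $L\le B/16$.
3. *The word lies within a block and $b<L-4$.* Such a word is uniform on $\{0,1\}^L$, and fewer than $2^{L-4}$ words have $P(w)>2^{4-L}$.
4. *The starting times all lie in segment $i$, the word lies within a block, and $c>s+\log B+5$.* The starting times meet at most two aligned runs of $4^s$ blocks. So the words that lie within a block take at most $2^{s+1}B$ values. Given the excerpt, $W$ has law $\bar P$, and the values with $\bar P(w)<2^{-s-5}/B$ have total mass at most $1/16$.

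With probability at least $3/(4J)$, the word starts in segment $i$ and none of these occurs. Then
$$\iota^*-\hat\iota\ge(L-4)-(s+\log B+5)\ge\frac L2-\frac L8-10\ge\frac L4 .$$
Hence $\mathbb E|\hat\iota-\iota^*|\ge3L/(16J)$. ∎

**Proof of Proposition 1.** Put $m=2^{L/3}$, $B=16L$ and $n=mB$. Cut time, with a uniformly random phase, into runs of $m$ blocks of $B$ bins. For each run the stimulus supplies a fresh list of $m$ independent uniform strings of $B$ bits. Each trial emits the list in an independent uniformly random order.

A single trial is a sequence of independent fair bits. Hence $h_\ell=1$, $b=L$ and $\iota^*\ge L/3$.

The sampled word crosses a block boundary with probability at most $1/16$. Across all trials, the words of the excerpt that lie within a block take at most $2mB$ values. So with probability at most $1/16$, the word lies within a block and $\hat c>\log(mB)+5$.

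Given that the word lies within a block, another trial shows the same word at time $T$ with probability at most $1/m+2^{-L}$. The conditional mean of $\hat P_T(W)$ is therefore at most $3/m$. By Markov's inequality, $\hat a<\log m-6$ with conditional probability at most $3/64$.

With probability more than $3/4$, it follows that $\hat\iota=\hat c-\hat a\le\log L+15$. This gives $L\varepsilon(L)\ge\frac34(L/3-\log L-15)$. ∎
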